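# Computational Separation Between Character-Level and Tokenized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models read text through a tokenizer, and they do poorly on tasks that depend on individual characters. Since tokenization loses no information, it has been unclear whether it is a real obstacle to learning. We prove that it is, and that the obstacle is computational. A character-level recurrent network learns every regular language in a number of gradient steps that does not depend on the input length. Once uniformly random strings are cut into tokens, efficient noisy gradient training learns only what the first and last token reveal, whatever the architecture. Doing better has exponential cost. We prove a similar bound for noiseless one-pass training with bounded memory.

## 1 Introduction

Most language models replace short runs of characters by tokens, and give each token a randomly initialized embedding. Their failures in counting letters and in arithmetic are commonly blamed on this step (Singh & Strouse, 2024; Cosma et al., 2025). To our knowledge, no theorem shows that tokenization increases the cost of learning by more than a polynomial factor. We study the following question:

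<p align="center"><i>Can tokenization turn an easy learning problem into an intractable one?</i></p>

We answer it for regular languages, which include letter counts modulo a constant, divisibility tests and state tracking. Two natural explanations can be ruled out at once.

The first is expressive power. Each token induces a map on the states of the automaton, and its embedding can store this map. A recurrent network of constant width then recognizes the language. So *tokenization does not limit what can be expressed*.

The second is sample complexity. With $d$ states and $V$ tokens, there are at most $d^{dV}$ ways to assign maps to tokens. Any assignment that fits $O(V)$ examples has small error with high probability. So *a polynomial vocabulary costs only polynomially many examples*.

What remains is that the network cannot see how its tokens are spelled. Renaming the tokens does not affect training, a property we call **token-blindness**. A token-blind learner that learns one language must also learn all its renamed copies, and we show that this is computationally hard.

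Our main result determines what survives tokenization, for **every** regular language. Cut a uniform string of length $n$ into $m$ tokens of equal length. Let $\lambda$ be the best error achievable from the first and last token alone.

- On characters, gradient descent reaches any fixed error with $O(1)$ parameters and steps.
- On tokens, error close to $\lambda$ is achievable at polynomial cost. Improving on $\lambda$ by a constant costs $e^{\Omega(n)}$ for every token-blind noisy gradient method, already for $V=O(n^2)$.
- For $m\le V$, improving on $\lambda$ by a constant in one pass requires $\Omega(Vm)$ bits of memory or $e^{\Omega(m)}$ examples. This covers floating-point SGD and Adam with no added noise.

For minimal ergodic automata, $\lambda$ tends to zero exactly when the automaton has a reset word. None of the results uses a complexity assumption.

### 1.1 Related Work

Our starting point is the work of Malach & Shalev-Shwartz (2021), who separate convolutional from fully-connected networks. They observe that a permutation-invariant initialization makes one fixed parity as hard as a random one. Related symmetry arguments appear in Ng (2004) and Li et al. (2021), and Abbe & Boix-Adserà (2022) give a lower bound for noisy gradient descent under a general group. The hard functions in these works, and in Abbe et al. (2024), rely on symmetries of the input coordinates or positions. Recurrent networks and causal Transformers have no symmetry of positions. Mohamadi et al. (2024) use symmetry of the symbols to bound kernel methods on modular addition. We use it for arbitrary architectures.

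The work of Rajaraman et al. (2024) proves that tokenization *helps* unigram models on Markov sources. Zhang et al. (2025) study how it restricts chain-of-thought computation, and Cosma et al. (2025) study the late emergence of character knowledge in training. These works do not give a computational lower bound for learning.

Learning automata is hard under cryptographic assumptions (Kearns & Valiant, 1994) and with statistical queries (Angluin et al., 2010). Closest to us, Giapitzakis et al. (2025) prove hardness under the uniform distribution, by running two randomly labeled semiautomata over a large alphabet on the same input. These results concern constructed or random families with a growing number of states. Ours concerns each fixed automaton and identifies the attainable error.

Our memory bound adapts the truncation and high-moment method of Raz (2017) and Garg et al. (2018). For parity it is close to the bounds for sparse equations in Garg et al. (2018; 2020). General languages have biased labels, so we give a full proof.

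## 2 Definitions and Notations

Fix an alphabet $\Sigma$ of size $a\ge2$. Fix an automaton with state set $Q$ of size $d$, start state $q_0$ and output $\varphi:Q\to\{\pm1\}$. We write $qw$ for the state reached from $q$ by reading $w$. The target is $f(x)=\varphi(q_0x)$. The constants $c,C>0$ depend only on the automaton and may change between statements.

Let $n=mb$ with $m\ge2$. We view $x\in\Sigma^n$ as a sequence of **tokens** $t_1,\dots,t_m$ from the vocabulary $\Sigma^b$, of size $V=a^b$. This is how several common tokenizers treat digits and DNA. The **character-level** case is $b=1$.

Unless stated otherwise, $x$ is uniform and $\langle F,F'\rangle=\mathbb E_x[F(x)F'(x)]$. The **endpoint error** is

$$\lambda=\min_{\psi}\Pr_x[\psi(t_1,t_m)\ne f(x)].$$

A permutation $\pi$ of the vocabulary acts on $x$ token by token, and we write $F_\pi(x)=F(\pi x)$.

**Definition 1.** A randomized learner is **token-blind** if the following holds for every $\pi$ and every distribution of examples $(x,y)$. If it outputs $\hat f$ when trained on $(x,y)$ and $\hat f'$ when trained on $(\pi x,y)$, then $\hat f'\circ\pi$ and $\hat f$ have the same distribution.

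Consider any network $F(E_{t_1},\dots,E_{t_m};\mathbf w)$ whose embeddings $E_t$ are initialized i.i.d. and independently of $\mathbf w$. Training it with SGD, momentum or Adam is token-blind. Indeed, renaming the tokens and permuting the rows of $E$ accordingly changes no activation, and only permutes the rows of the gradient and the optimizer state. This holds in floating-point arithmetic too.

We use two models of training.

**Definition 2.** A **noisy gradient learner** runs for $T$ steps. At each step it adaptively chooses a possibly randomized map $G$ from examples to $[-1,1]^P$. It receives the average of $G$ over $B$ fresh examples, plus $\mathcal N(0,\tau^2I)$ noise. The value $B=\infty$ means the exact expectation. At the end it outputs a classifier.

**Noisy gradient descent** is the case where $G$ is the gradient of the hinge loss $\max\{1-y\hat y,0\}$, clipped coordinatewise to $[-1,1]$. The parameters move by $-\eta$ times the received vector. The output is the sign of the network at a uniformly random step.

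**Definition 3.** A **streaming learner** reads $T$ fresh examples in order and keeps $S$ bits between them. Its update rule may be randomized and time-dependent, and its running time is unrestricted. The final state determines the classifier.

For a network, $S$ counts the weights, the optimizer state and the gradient accumulator.

## 3 Character-Level RNNs Efficiently Learn Regular Languages

We use a recurrent network with $N$ parallel blocks of $D=ad+1$ neurons. Each block has its own parameters $W,E$, and computes

$$\mathbf h_0=\mathbf e_1,\qquad \mathbf h_i=\sigma(W\mathbf h_{i-1}+E_{x_i}),\qquad \sigma(s)=\min\{\max\{s,0\},1\}.$$

The output is the inner product of a readout $\mathbf v\in\mathbb R^{ND}$ with the final states of all blocks.

**Theorem 1.** Let $\epsilon\in(0,1)$ and $N\ge e^{C_0D^2}/\epsilon$, where $C_0$ is an absolute constant. Initialize all entries of $W,E$ independently from $\mathcal N(0,1)$, and set $\mathbf v=0$. Train all parameters by noisy gradient descent, with any $B\ge1$, any $\tau\in[0,1]$, and

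$$\eta=\frac{\epsilon}{2ND},\qquad T=\left\lceil\frac{2ND^2}{\epsilon^2}\right\rceil.$$

Then for every distribution over strings, the expected error is at most $3\epsilon$.

For the proof, we first show that an open set of weights simulates the automaton. The construction follows Minsky (1967).

**Lemma 1.** There are $W^*,E^*$ with entries in $[-6,4]$, and $\mathbf v^*\in\{\pm1\}^D$, with the following property. All blocks whose entries differ from those of $W^*,E^*$ by less than $1/2$ compute the same states, and these satisfy $\langle\mathbf v^*,\mathbf h_n\rangle=f(x)$.

*Proof.* Index the first neuron by $\star$ and the others by $(q,\alpha)\in Q\times\Sigma$. Let $\mathrm{next}(\star)=q_0$ and $\mathrm{next}(q,\alpha)=q\alpha$. Set

$$W^*_{(q,\alpha),j}=4\cdot\mathbf 1\{\mathrm{next}(j)=q\},\qquad (E^*_{\alpha'})_{(q,\alpha)}=4\cdot\mathbf 1\{\alpha=\alpha'\}-6 .$$

Give $\star$ incoming weights $0$ and embedding entries $-6$.

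If $\mathbf h_{i-1}=\mathbf e_j$, then neuron $(\mathrm{next}(j),x_i)$ has pre-activation $2$, and all others have at most $-2$. The perturbation changes each pre-activation by less than $1$, so $\mathbf h_i$ is the indicator of that neuron. The claim follows by induction, with $v^*_j=\varphi(\mathrm{next}(j))$. ∎

We also use the standard bound for online gradient descent (Shalev-Shwartz & Ben-David, 2014, Lemma 14.1, in expectation). Let $\mathbf v_1=0$ and $\mathbf v_{i+1}=\mathbf v_i-\eta G_i$. Suppose that, given the past, the mean of $G_i$ is a subgradient at $\mathbf v_i$ of a convex function $L_i$ determined by the past. Then for every fixed $\mathbf v^*$,

$$\mathbb E\,\frac1T\sum_{i=1}^T\big(L_i(\mathbf v_i)-L_i(\mathbf v^*)\big)\le\frac{\|\mathbf v^*\|^2}{2\eta T}+\frac\eta2\max_i\mathbb E\|G_i\|^2.\tag{1}$$

*Proof of Theorem 1.* A block has at most $2D^2$ entries, so it starts within $1/4$ of $W^*,E^*$ with probability $e^{-O(D^2)}$. Except with probability $\epsilon$, some block does. Fix the first such block.

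By Lemma 1, its gradient is zero while it stays within $1/2$ of $W^*,E^*$, so only the noise moves it. The total noise in one entry has variance $\eta^2\tau^2T\le1/N$. By Kolmogorov's inequality, the partial sums of the noise in all its entries stay below $1/4$ in absolute value, except with probability $32D^2/N\le\epsilon$.

Condition on an initialization, and on noise in the $W,E$ coordinates, for which both events hold. The examples and the readout noise keep their distribution. Let $L_i$ be the expected hinge loss as a function of the readout, at the current $W,E$. The vector $\mathbf v^*$, padded with zeros, has $L_i(\mathbf v^*)=0$ for every $i$.

Clipping does not affect the readout gradient, and $\mathbb E\|G_i\|^2\le2ND$. By (1), the average expected hinge loss is at most $D/(2\eta T)+\eta ND\le\epsilon$. The hinge loss bounds the error. ∎

**Remark.** As in Malach & Shalev-Shwartz (2021), the useful features are already present at initialization. The width is exponential in $D^2$, but it does not depend on $n$.

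## 4 Learning Regular Languages from Tokens

We now give the same strings to a learner that reads tokens.

**Theorem 2.** For every automaton there are $c,C>0$ such that the following hold for all $m\ge2$ and $b\ge1$.

**(a)** Let $\kappa=Ce^{-c\min\{n,V^{0.9}\}}$. Every token-blind noisy gradient learner has expected error at least

$$\lambda-CV^{-c}-\frac1\tau\sqrt{TP\,(\kappa+1/B)}.$$

**(b)** Let $k=\min\{m,V\}$. Every token-blind streaming learner with $S\le cVk$ and $T\le e^{ck}$ has expected error at least $\lambda-CV^{-c}-Ce^{-ck}$.

**(c)** For every $\epsilon\in(0,1)$, $\tau\le1$ and $B\ge1$, some token-blind noisy gradient learner with $P=V^2$ and $T=O(V^4/\epsilon^2)$ has expected error at most $\lambda+\epsilon$.

For example, take $m=\lfloor\sqrt V\rfloor$, so that $V=O(n^2)$. With population gradients, improving on $\lambda$ by a constant then requires $TP/\tau^2=e^{\Omega(n)}$.

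For $m\le V$, the memory threshold in (b) is optimal up to a factor $O(\log V)$. A learner can store $O(V)$ examples and output a uniformly random consistent assignment of maps to tokens, and this learner is token-blind.

The value of $\lambda$ can often be read from the automaton. A *reset word* sends all states to one state. The automaton is *ergodic* if, for some $\ell$, every state reaches every state by a word of length exactly $\ell$.

**Corollary 1.** Let the automaton be minimal and ergodic, let $m\ge3$, and let $b$ be large enough. If there is a reset word, then $\lambda\le CV^{-c}$. Otherwise $\lambda\ge c$, and the lower bounds of Theorem 2 apply to learning with small constant error.

Parity and divisibility of a decimal number by $7$ are both of the second kind.

The idea behind Theorem 2 is to rename tokens by changing their interiors. We do so in a way that preserves the part of the label predictable from the endpoints, and scrambles everything else. The next definition records what we need.

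**Definition 4.** An **$(M,\gamma,\rho)$-mask** for $f$ is a group $\Gamma$ of vocabulary permutations together with a function $g$ into $[-1,1]$, such that:

1. $g_\pi=g$ for all $\pi\in\Gamma$.
2. For every $x$, either $g(x)=f(x)$ or $|g(x)|\le1-2/M$.
3. The residual $r=f-g$ satisfies $|\langle r,r_\pi\rangle|\le\gamma$ for all but a $\rho$ fraction of $\pi\in\Gamma$.

Here $M\ge1$. The **value** of the mask is $\mu=\frac12\mathbb E[1-|g(x)|]$.

### 4.1 Every Regular Language Has a Mask

We use words of minimal rank, a standard tool in the theory of finite semigroups. Choose a nonempty word $z$ that minimizes $|Qz|$, and let $R=Qz$. Every word $w$ acts injectively on $R$, because $|Rw|=|Qzw|\ge|R|$. In particular $z$ permutes $R$. Replacing $z$ by a power, we assume that it fixes every state of $R$.

For a word $w$, let $[w]:R\to R$ be the map $q\mapsto qwz$. Define

$$H_\ell=\{[w]:|w|=\ell\},\qquad M=\max_{\ell\ge0}|H_\ell|.$$

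Choose words $u_\nu$, for $\nu\in\mathbb Z_M$, of equal length and with distinct maps $[u_\nu]$. We call the words $zu_\nu z$ **gadgets**. The next lemma says that randomizing a single gadget erases the influence of the whole interior of the string.

**Lemma 2.** Let $x^\nu=A\,zu_\nu z\,A'$ for arbitrary words $A,A'$. Let $p$ be its shortest prefix ending with $z$, and let $zp'$ be its shortest suffix starting with $z$. Then $p$ and $p'$ do not depend on $\nu$, and $\frac1M\sum_\nu f(x^\nu)$ depends only on $p$, $p'$ and the length of $x^\nu$.

*Proof.* We have $Az=pw'$ and $zA'=w''zp'$ for some words $w',w''$, which gives the first claim. Put $w_\nu=w'u_\nu w''$. Then $x^\nu=pw_\nu zp'$, and since $q_0p\in R$,

$$f(x^\nu)=\varphi\big([w_\nu](q_0p)\,p'\big).$$

The word $zw'$ ends with $z$. Hence $w'$ maps $R=Rz$ into $R$, and so it permutes $R$. The word $w''z$ starts with $z$, say $w''z=zw'''$. Therefore, for $q\in R$,

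$$[w_\nu](q)=\big([u_\nu](qw')\big)\,w'''.$$

Since $w'''$ is injective on $R$, the $M$ maps $[w_\nu]$ are distinct. They lie in $H_\ell$ for $\ell=|x^\nu|-|p|-|zp'|$. As $|H_\ell|\le M$, they form all of $H_\ell$. So the average equals $\frac1M\sum_{h\in H_\ell}\varphi(h(q_0p)\,p')$. ∎

**Lemma 3.** There is $\beta\le CV^{-c}$ such that for every $\epsilon>0$, the target $f$ has an $(M,\gamma,\rho)$-mask with

$$\gamma=4(\beta+\epsilon)^m,\qquad \rho=Ce^{-c\epsilon^2V},\qquad \mu\ge\lambda-2\beta .$$

*Proof.* **The group.** Let $\ell_0$ be the length of a gadget. Divide each token into $\lfloor b/\ell_0\rfloor$ slots of length $\ell_0$ and a remainder. Call a token *good* if some slot holds a gadget. The fraction of other tokens is

$$\beta=(1-Ma^{-\ell_0})^{\lfloor b/\ell_0\rfloor}\le CV^{-c}.$$

Write a good token as $(\chi,\nu)$. Here $\nu$ is the *index* of the gadget in the first slot that holds one. The *context* $\chi$ is the pair of words before and after that slot. Every context occurs with all $M$ indices.

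For a choice of shifts $s_\chi\in\mathbb Z_M$, let $\pi(\chi,\nu)=(\chi,\nu+s_\chi)$, and let $\pi$ fix the other tokens. These permutations form the group $\Gamma$.

**The function.** If $x$ has no good token, let $g(x)=f(x)$. Otherwise, let $g(x)$ be the average of $f$ over the index of one good token, with all other positions fixed.

By Lemma 2, the choice of token does not matter, and changing an index does not change $g$. This gives property 1. Property 2 holds because $g(x)$ is an average of $M$ signs, one of which is $f(x)$. We also get:

$$r \text{ averages to zero over the index of any one good token.}\tag{2}$$

**The correlations.** The *type* of a context is the pair of maps $Q\to Q$ induced by its two words. There are at most $J=d^{2d}$ types. The value $f(x)$ depends on a good token only through its type and index. The same is then true of $g(x)$ and $r(x)$.

Fix $\pi\in\Gamma$. Let $n_\theta$ be the number of contexts of type $\theta$. Let $n_\theta(s)$ be the number of those with shift $s$, and let $n^*_\theta=\min_sn_\theta(s)$.

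Define the *record* of a good token to be $(\theta,\nu,\nu')$, where $\theta$ is its type and $\nu'=\nu+s_\chi$. The record of any other token is the token itself. The $m$ records of $x$ are i.i.d., and they determine $r(x)r(\pi x)$. The record $(\theta,\nu,\nu')$ has probability $n_\theta(\nu'-\nu)/V$.

Split the law of a record as $\mathcal P_1+\mathcal P_2$, where $\mathcal P_1$ gives mass $n^*_\theta/V$ to every triple $(\theta,\nu,\nu')$. Then $\mathcal P_2$ is nonnegative and has total mass $\beta+\Delta$, where

$$\Delta=\frac{M^2}V\sum_\theta\Big(\frac{n_\theta}M-n^*_\theta\Big).$$

Expand $(\mathcal P_1+\mathcal P_2)^{\otimes m}$, and consider a term with $\mathcal P_1$ at some position. At that position $\nu$ is uniform given everything else, and $r(\pi x)$ depends on $\nu'$ but not on $\nu$. By (2), the term contributes zero. Only $\mathcal P_2^{\otimes m}$ remains, and since $|r|\le2$,

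$$|\langle r,r_\pi\rangle|\le4(\beta+\Delta)^m.$$

For uniform $\pi$, each $n_\theta(s)$ is binomial, with $n_\theta\le V$ trials and mean $n_\theta/M$. If $\Delta>\epsilon$, one of these counts is more than $\epsilon V/(JM^2)$ below its mean. By Hoeffding's inequality, this has probability at most $JM\exp(-2\epsilon^2V/(J^2M^4))$. This gives property 3.

**The value.** Let $\mathcal E$ be the event that $t_1$ and $t_m$ are good. On $\mathcal E$ both tokens contain $z$, so by Lemma 2 they determine $g(x)$. Predict $\psi=\operatorname{sign}g$ on $\mathcal E$, with $\operatorname{sign}0=1$, and predict $1$ elsewhere.

Applying (2) to $t_1$ gives $\mathbb E[\mathbf 1_{\mathcal E}\,\psi\, r]=0$. Hence

$$\lambda\le\Pr[\mathcal E^c]+\tfrac12\mathbb E[\mathbf 1_{\mathcal E}(1-|g|)]\le2\beta+\mu.\qquad∎$$

### 4.2 From Masks to Lower Bounds

In this subsection the tokens are uniform over an arbitrary finite vocabulary. Fix a mask, let $\pi$ be uniform in $\Gamma$, and put $\kappa_0=\gamma+4\rho$.

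A token-blind learner has the same expected error on $f_\pi$ as on $f$. Indeed, applying $\pi$ to the inputs turns uniform examples of $f_\pi$ into uniform examples of $f$. So it suffices to bound the error on average over $\pi$.

We compare with the **null distribution**, in which $x$ is uniform and $y$ is a random sign with mean $g(x)$. Since $f_\pi=g+r_\pi$, every classifier $\hat f$ satisfies

$$\Pr[\hat f\ne f_\pi]=\tfrac12\big(1-\langle\hat f,g\rangle-\langle\hat f,r_\pi\rangle\big)\ge\mu-\tfrac12\langle\hat f,r_\pi\rangle.\tag{3}$$

**Lemma 4.** If $|\psi|\le1$, then $\mathbb E_\pi\langle r_\pi,\psi\rangle^2\le\kappa_0$. If $\zeta:\Gamma\to[0,\Lambda]$ has mean $\bar\zeta$, then

$$\|\mathbb E_\pi\zeta(\pi)r_\pi\|^2\le(\gamma+4\rho\Lambda^2)(\bar\zeta+1/\Lambda)^2 .$$

*Proof.* We have $\langle r_\pi,r_{\pi'}\rangle=\langle r,r_{\pi'\pi^{-1}}\rangle$. For each $\pi$, its absolute value is at most $\gamma$ for all but a $\rho$ fraction of $\pi'$, and it is always at most $4$. Expanding the square gives $\|\mathbb E\zeta r_\pi\|^2\le\gamma\bar\zeta^2+4\rho\Lambda\bar\zeta$, which implies the second claim.

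For any real $\zeta$, the same expansion with $2|\zeta(\pi)\zeta(\pi')|\le\zeta(\pi)^2+\zeta(\pi')^2$ gives $\|\mathbb E\zeta r_\pi\|^2\le\kappa_0\mathbb E\zeta^2$. Take $\zeta(\pi)=\langle r_\pi,\psi\rangle$. Then $\mathbb E\zeta^2=\langle\mathbb E\zeta r_\pi,\psi\rangle\le\sqrt{\kappa_0\mathbb E\zeta^2}$, which gives the first claim. ∎

The next lemma is a variant of the argument of Abbe & Sandon (2020) and Abbe & Boix-Adserà (2022).

**Lemma 5.** A token-blind noisy gradient learner has expected error at least

$$\mu-\frac{\sqrt{\kappa_0}}2-\frac1{2\tau}\sqrt{TP(\kappa_0+1/B)}.$$

*Proof.* Let $\mathbb P_\pi$ be the law of the run on $f_\pi$. Let $\mathbb P_0$ be its law when every reply is the exact expectation of $G$ under the null distribution, plus noise.

Fix a history, and write the mean of the $j$-th coordinate of $G(x,y)$ as $\psi'_j(x)+y\psi_j(x)$, where $|\psi_j|\le1$. Under $\mathbb P_\pi$, the mean squared distance of this coordinate's batch average from its null expectation is at most $\langle r_\pi,\psi_j\rangle^2+1/B$.

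The next reply is Gaussian under $\mathbb P_0$ and a mixture of Gaussians under $\mathbb P_\pi$. By convexity, their KL divergence is at most $\sum_j(\langle r_\pi,\psi_j\rangle^2+1/B)/(2\tau^2)$. The history under $\mathbb P_0$ does not depend on $\pi$. So the chain rule and Lemma 4 give

$$\mathbb E_\pi\mathrm{KL}(\mathbb P_0\|\mathbb P_\pi)\le\frac{TP(\kappa_0+1/B)}{2\tau^2}.$$

By (3) and Lemma 4, the classifier produced under $\mathbb P_0$ has average error at least $\mu-\sqrt{\kappa_0}/2$. Pinsker's and Jensen's inequalities transfer this to $\mathbb P_\pi$ with the stated loss. ∎

**Lemma 6.** Let $\Lambda\ge4$, let $j\ge2$ be an integer, and put $\delta=\sqrt{M(\gamma+4\rho\Lambda^2)}$. If $T(1+M)^j\delta^2\le1$, then a token-blind streaming learner has expected error at least

$$\mu-\delta-T\big(2\Lambda^{-1/2}+eM2^S\Lambda^{1-j/2}\big).$$

Lemma 6 is proved in the appendix.

*Proof of Theorem 2.* By enlarging $C$, we may assume that $V$ is large in (a) and that $k$ is large in (b).

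(a) Apply Lemma 3 with $\epsilon=V^{-1/20}$. Then $\beta+\epsilon\le V^{-c}$, so $\gamma\le4V^{-cm}=4a^{-cn}$. Also $\rho\le Ce^{-cV^{0.9}}$. Thus $\kappa_0\le\kappa$ after adjusting the constants. Now apply Lemma 5. Since $n\ge b$, the term $\sqrt{\kappa_0}/2$ is absorbed in $CV^{-c}$.

(b) Apply Lemma 3 with $\epsilon=1/4$. Then $\gamma\le4\cdot2^{-m}$ and $\rho\le Ce^{-c_0V}$ for some $c_0>0$. Take $\Lambda=e^{c_0V/4}$, so that $\delta^2\le Ce^{-c_1k}$ for some $c_1>0$. Take $j=\lfloor c_1k/(2\ln(1+M))\rfloor$.

Then $(1+M)^j\delta^2\le Ce^{-c_1k/2}$, so Lemma 6 applies when $c$ is small. Since $(j-3)\ln\Lambda=\Omega(Vk)$, a small $c$ also ensures $2^S\Lambda^{1-j/2}\le\Lambda^{-1/2}$. The loss in Lemma 6 is therefore at most $\delta+T(2+eM)e^{-c_0V/8}\le Ce^{-ck}$.

(c) Use a table with one weight for each pair $(t_1,t_m)$, initialized to zero, and run noisy gradient descent. This learner is token-blind. The best endpoint predictor is a table of signs, with squared norm $V^2$, and it also minimizes the hinge loss.

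With $\eta=\epsilon/(2V^2)$ and $T=\lceil2V^4/\epsilon^2\rceil$, inequality (1) bounds the excess hinge loss by $\epsilon$. Among all functions of a given input, the excess error is at most the excess hinge loss (Zhang, 2004). ∎

*Proof of Corollary 1.* Suppose there is a reset word. The last token contains it except with probability $CV^{-c}$, and in that case the last token determines the label.

Otherwise $|R|\ge2$. Since the automaton is minimal, there is a word $A'$ such that $RA'$ contains states with both outputs. With probability $a^{-|zA'|}$ the last token has the form $AzA'$. In that case $Qt_m=RA'$, since $QAz=R$ by the choice of $z$.

By ergodicity, given $t_1$ and $t_m$, the state reached just before $t_m$ takes each value with probability at least $a^{-\ell}$. Hence $\lambda\ge a^{-\ell-|zA'|}$. ∎

## 5 Counting Letters with a Subword Tokenizer

Lemmas 5 and 6 do not need tokens of equal length. Take any tokenizer that splits text at spaces before processing it, as common byte-pair tokenizers do. Suppose it has $K$ single-token words with an even number of r's, and $K$ with an odd number. Draw $m$ words uniformly from these $2K$ words, and label the text by the parity of its number of r's. By Theorem 1, this is easy to learn from characters.

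Pair each even word with an odd word. Let $\Gamma$ swap any subset of the pairs, and take $g=0$ and $M=2$. For uniform $\pi$,

$$\langle f,f_\pi\rangle=\Big(\frac1K\sum_{i=1}^K\xi_i\Big)^m,$$

where the $\xi_i$ are independent uniform signs. By Hoeffding's inequality, this is a $(2,\epsilon^m,2e^{-\epsilon^2K/2})$-mask of value $1/2$, for every $\epsilon>0$. Taking $\epsilon=1/2$ gives lower bounds exponential in $\min\{m,K\}$, in both training models, for any constant advantage over guessing.

The constants here are explicit. With $K=10^4$, $m=50$ and $\epsilon=0.14$, we get $\kappa_0<10^{-41}$. So on texts of fifty words, every token-blind learner with noisy population gradients and $TP/\tau^2\le10^{37}$ has expected error at least $0.49$.

## 6 Recovering the Spelling

One might hope that a better training procedure would discover the spelling of the tokens. Within our two models, it cannot do so efficiently. Definitions 2 and 3 allow architecture search, pretraining on unlabeled strings from the same distribution, and sampled chains of thought rewarded by the final answer. The bounds apply whenever the whole procedure is token-blind.

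The bounds do not apply when the spelling enters by another route. Character-aware embeddings break token-blindness. Short examples, spelling exercises and the uneven statistics of natural text change the distribution, so our results say nothing about a model pretrained on such data. They also leave open noiseless training with memory above the threshold of Theorem 2(b). There, as we saw, $O(V)$ stored examples suffice, so a lower bound would have to restrict the computation performed on them.

## A Additional Proofs

*Proof of Lemma 6.* Let $\omega_i$ be the state after $i$ examples. Let $\mathbb P_0,\mathbb E_0$ refer to a run on null examples, and $\mathbb P_\pi$ to a run on $f_\pi$.

**Likelihood ratios.** If $|g(x)|=1$, properties 1 and 2 of the mask give $r_\pi(x)=0$ for every $\pi$. Otherwise $1+yg(x)$ and $1-g(x)^2$ are both at least $2/M$. So an example of $f_\pi$ has density

$$\Phi_\pi(x,y)=1+\frac{y\,r_\pi(x)}{1+yg(x)}\in[0,M]$$

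with respect to a null example. Let $\zeta:\Gamma\to[0,\Lambda]$ have mean $\bar\zeta$, and put $Z=\mathbb E_\pi\zeta(\pi)(\Phi_\pi-1)$. By Lemma 4,

$$\mathbb E_0Z=0,\qquad|Z|\le M\bar\zeta,\qquad\mathbb E_0Z^2\le M\|\mathbb E_\pi\zeta r_\pi\|^2\le\delta^2(\bar\zeta+1/\Lambda)^2.\tag{4}$$

**Truncation.** For states of positive null probability, define recursively

$$\mathcal L_i(\omega,\pi)=\frac{\mathbb P_\pi[\omega_i=\omega,\text{ not stopped before time }i]}{\mathbb P_0[\omega_i=\omega]},$$

where the run on $f_\pi$ is *stopped* at the first time $i$ with $\mathcal L_i(\omega_i,\pi)>\Lambda$. Put $\mathcal L'_i=\mathcal L_i\mathbf 1\{\mathcal L_i\le\Lambda\}$. Then $\mathcal L_0=1$. Writing $(x,y)$ for example $i+1$, we have

$$\mathcal L_{i+1}(\omega_{i+1},\pi)=\mathbb E_0\big[\mathcal L'_i(\omega_i,\pi)\,\Phi_\pi(x,y)\mid\omega_{i+1}\big].\tag{5}$$

In particular $\mathcal L_i\le M\Lambda$.

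**A moment bound.** Fix $\psi:\Gamma\to[0,1]$ with mean at most $1/\Lambda$. Let $Y_i=\mathbb E_\pi\psi(\pi)\mathcal L_i(\omega_i,\pi)$, and define $Y'_i\le Y_i$ in the same way from $\mathcal L_i'$.

By (5), $Y_{i+1}=\mathbb E_0[Y'_i+Z\mid\omega_{i+1}]$, where $Z$ corresponds to $\zeta=\psi\,\mathcal L'_i(\omega_i,\cdot)$. Note that $Y'_i+Z\ge0$.

For $|s|\le M$, the binomial formula gives $(1+s)^j\le1+js+(1+M)^js^2$. Apply Jensen's inequality, and then use this bound with $s=Z/(Y'_i+1/\Lambda)$, conditionally on $\omega_i$. By (4),

$$\mathbb E_0(Y_{i+1}+1/\Lambda)^j\le\big(1+(1+M)^j\delta^2\big)\,\mathbb E_0(Y_i+1/\Lambda)^j.$$

The factor is at most $1+1/T$, and $Y_0\le1/\Lambda$. So for all $i\le T$,

$$\mathbb E_0Y_i^j\le e\,(2/\Lambda)^j.\tag{6}$$

**Stopping is rare.** Fix a time $i$ and a state $\omega$. Define

$$U=\{\pi:\mathcal L_i(\omega,\pi)>\Lambda\},\qquad s_\omega=\mathbb E_\pi\mathbf 1_U(\pi)\mathcal L_i(\omega,\pi)\le M\Lambda.$$

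The set $U$ has measure at most $s_\omega/\Lambda$. So $\psi=\mathbf 1_U/\max\{1,s_\omega\}$ has mean at most $1/\Lambda$. For this $\psi$, we have $Y_i=\min\{s_\omega,1\}$ on the event $\omega_i=\omega$. By (6), if $s_\omega>2\Lambda^{-1/2}$, then $\mathbb P_0[\omega_i=\omega]\le e\Lambda^{-j/2}$.

There are at most $2^S$ states. So the probability of stopping at time $i$, averaged over $\pi$, is

$$\sum_\omega\mathbb P_0[\omega_i=\omega]\,s_\omega\le2\Lambda^{-1/2}+eM2^S\Lambda^{1-j/2}.$$

The total stopping probability $p_{\rm stop}$ is at most $T$ times this.

**The error.** Let $\zeta=\mathcal L'_T(\omega_T,\cdot)$, so that $\mathbb E_0\bar\zeta=1-p_{\rm stop}$. Stopped runs contribute nonnegative error. By (3) and Lemma 4, the other runs contribute at least

$$\mathbb E_0\Big[\mu\bar\zeta-\tfrac12\|\mathbb E_\pi\zeta r_\pi\|\Big]\ge\mu(1-p_{\rm stop})-\tfrac\delta2(1+1/\Lambda)\ge\mu-p_{\rm stop}-\delta.\qquad∎$$
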